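# Cross-Validation after Orthogonal Decompositions: Support Recovery at the Sample-Size Threshold of the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PROD method of Han, Fang and Tang (2021) projects the explanatory variables away from a chosen subspace before the Lasso is run. In their simulations, even a random subspace removes many false positives. We ask how this can happen. For Gaussian designs, a random projection does not decorrelate the variables; it is equivalent to discarding observations. It does, however, change cross-validation, because the removed signal enters the training and validation folds with opposite signs. For a standard Gaussian design with $k\ge p^{1/K}$ comparable coefficients and diverging signal-to-noise ratio, we prove that $K$-fold cross-validated PROD recovers the signed support from $(2+\epsilon)k\log p$ observations. No choice of penalty succeeds with a constant below 2. For correlated designs and more general decompositions, including principal components, we determine the cross-validated penalty to first order.

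## 1. Introduction

Consider the linear model
$$Y=X\beta_0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $X$ is $n\times p$ and $\beta_0$ has support $S$ of size $k$. The Lasso needs two things to find $S$. The design must satisfy the Irrepresentable Condition (Zhao and Yu, 2006), and the penalty must be suitably large. With a well-chosen penalty and a standard Gaussian design, the sharp sample size is $2k\log(p-k)$ (Wainwright, 2009).

Several pre-processing methods address the first requirement; see Jia and Rohe (2015) and, for a related purpose, Ćevid et al. (2020). PROD (Han, Fang and Tang, 2021) regresses $Y$ on $(I-P_Z)X$, where $P_Z$ projects onto the columns of an auxiliary matrix $Z$. These columns may be principal components, random combinations of the predictors, or independent noise. In one Toeplitz setting in Table 3 of that paper, the last choice lowers the false positive rate under five-fold cross-validation from 7.2% to 1.1%.

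The second requirement is usually left to cross-validation, although tuning for prediction can give inconsistent selection (Leng et al., 2006; Meinshausen and Bühlmann, 2006). For the cross-validated Lasso, Chetverikov et al. (2021) obtain nearly optimal estimation rates and bound the model size by $k$ times logarithmic factors. Miolane and Montanari (2021) treat the risk when $p$ is proportional to $n$. Shao (1993) and Feng and Yu (2019) obtain selection consistency by changing the procedure so that almost all observations are used for validation.

In this paper we ask whether the decomposition itself changes the penalty that cross-validation selects. It does, and we obtain three results.

1. For Gaussian designs, an independent $Z$ leaves the limiting irrepresentable constant unchanged. This corrects Theorems 4 and 5 of Han, Fang and Tang.
2. Nevertheless, projecting out an arbitrarily small fixed fraction of random directions lets unmodified $K$-fold cross-validation approach Wainwright's threshold when $k\ge p^{1/K}$.
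3. For general rotation-invariant decompositions, the selected penalty is asymptotic to an explicit function of the removed signal. When that signal dominates the noise, cross-validated PROD is sign consistent under the Irrepresentable Condition for every sparsity exponent.

The closest work on pre-processing is Moscovich and Rosset (2022), who show that unsupervised transformations can bias cross-validation. Snoek et al. (2019) observed below-chance validation accuracy after confounders were regressed out of a whole data set. Liu et al. (2024) deliberately add opposite perturbations to training and test data to estimate prediction error. These papers do not address exact support recovery. There is also a recent preprint on cross-validated Lasso penalties (arXiv:2612.48699), which we have not examined in full. We use the unprojected Lasso only as a benchmark and claim no novelty for that case.

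Section 2 states the results, Section 3 discusses them, and the Appendix contains the proofs. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|b\|_H^2=b'Hb$, $s=\operatorname{sign}(\beta_{0,S})$ and $L=\log(p/k)$.

## 2. Methodology and Main Results

### 2.1 Cross-Validated PROD

Let $Z$ have rank $q$, let $\varepsilon$ be independent of $(X,Z)$, and put $Q=I-P_Z$. Let $D$ be either the identity or the diagonal matrix that standardizes the columns of $QX$ to length $\sqrt n$. Define
$$M=QXD^{-1},\quad \beta=D\beta_0,\quad w=P_ZX\beta_0,\quad \tau^2=\|w\|^2/n,\quad G=M'M/n.$$
Model (1) becomes
$$Y=M\beta+w+\varepsilon,\qquad M'w=0,$$
and the PROD estimator is
$$\hat\beta(\lambda)=\arg\min_b\Big\{\frac1{2n}\|Y-Mb\|^2+\lambda\|b\|_1\Big\}.$$
As in the original proposal, the response is not projected. Among multiple Lasso solutions we take the one of least Euclidean norm.

Fix $K\ge2$ and split the rows of $(M,Y)$ into $K$ folds of size $n_0=n/K$. Let $E_l$ be the coordinate projection onto fold $l$, and put $\Pi_l=I-E_l$ and $n_1=n-n_0$. Define
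$$\hat\beta_l(\lambda)=\arg\min_b\Big\{\frac1{2n_1}\|\Pi_l(Y-Mb)\|^2+\lambda\|b\|_1\Big\},\qquad \mathrm{CV}(\lambda)=\sum_{l=1}^K\|E_l(Y-M\hat\beta_l(\lambda))\|^2 .$$
The final estimator is $\hat\beta(\hat\lambda)$, where $\hat\lambda$ minimizes CV over a grid $\Lambda$. We call it *sign consistent* if its signs equal those of $\beta_0$ with probability tending to one.

The vector $w$ has no effect on the path $\hat\beta(\lambda)$. It does affect the folds, where
$$M'\Pi_lw=-M'E_lw.$$
A variable that correlates with $w$ on the training rows therefore has the opposite correlation on the validation rows. This penalizes fitting $w$, and suggests that cross-validation will select the noise level of the training folds:
$$\lambda^*=\Big\{\frac{K\sigma^2+\tau^2}{K-1}\cdot\frac{2\log(p/k)}n\Big\}^{1/2}.\tag{2}$$

**Condition 1.** The grid $\Lambda$ is deterministic and geometric, with at most $p$ points and ratio tending to one. Moreover, $\min\Lambda\ge\sigma\log^4p/n$, and $\min\Lambda/\lambda^*\to0$ and $\max\Lambda/\lambda^*\to\infty$ in probability.

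The grid may thus reach far into the range of dense, nearly interpolating fits.

### 2.2 Irrepresentable Condition

**Theorem 1.** *Let the rows of $X$ be independent $N(0,\Sigma)$ with $\Sigma$ positive definite. Let $Z$ be independent of $X$, and take $D=I$.*

*(a) Up to a rescaling of $\lambda$, the PROD path has the law of the Lasso path computed from $n-q$ observations of model (1).*

*(b) If $p,S,\Sigma$ are fixed and $n-q\to\infty$, then*
$$\max_{j\notin S}\|(X_S'QX_S)^{-1}X_S'Qx_j\|_1\xrightarrow{P}\max_{j\notin S}\|\Sigma_{SS}^{-1}\Sigma_{Sj}\|_1 .$$

*(c) Suppose $Z$ is standard Gaussian, $q\ge n/K$ and $p\ge n-q$. Replacing $Y$ by $QY$ leaves the path unchanged, but then $\mathrm{CV}(\lambda)\to0$ as $\lambda\downarrow0$, almost surely.*

Theorems 4 and 5 of Han, Fang and Tang assert an additional factor $1-\xi$ in (b), where $\xi=\lim q/n$. The first lemma of their appendix omits the term
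$$(X_S'X_S)^{-1}X_S'P_ZX_S(X_S'X_S)^{-1}X_S'x_j$$
from its final expansion. The limit of this term is $\xi\Sigma_{SS}^{-1}\Sigma_{Sj}$, which cancels the asserted reduction.

By (a), any advantage of random generation over subsampling must come from the choice of $\lambda$. By (c), that choice depends strongly on leaving the response unprojected.

### 2.3 PROD with Random Generations

**Theorem 2.** *Let $X$ and $Z$ be independent standard Gaussian matrices, take $D=I$, and suppose $\log k/\log p\to\alpha\in(0,1)$. Fix $\epsilon\in(0,1)$ and $\rho\ge1$.*

*(a) Assume Condition 1, $n\le p^{1-c}$ for some $c>0$, and*
$$\frac{\|\beta_0\|}{\sigma}\to\infty,\qquad \|\beta_0\|^2\le\rho k\min_{j\in S}\beta_{0j}^2,\qquad \frac qn\to\xi\in\Big(0,\frac{\epsilon}{10K\rho}\Big].$$
*Then $\hat\beta(\hat\lambda)$ is sign consistent provided that*
$$n\ge(1+\epsilon)\,2k\max\Big\{\log p,\ \frac K{K-1}\log\frac pk\Big\}.\tag{3}$$

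*(b) If $n\le(1-\epsilon)2k\log p$, then for any $q\ge0$, with probability tending to one no $\lambda>0$ gives the correct signs.*

For $k\ge p^{1/K}$, the maximum in (3) is $\log p$, so the two parts match. Cross-validated PROD then needs essentially no more observations than the Lasso tuned by an oracle. Coefficients of fixed size with fixed $\sigma$ satisfy the signal assumptions.

The second term in (3) is the size at which a training fold reaches the noiseless $\ell_1$ recovery threshold of Donoho and Tanner (2009).

### 2.4 PROD with General Decompositions

Limits of random quantities in the following conditions are in probability.

**Condition 2.** For every orthogonal matrix $O$, the triple $(OM,Ow,\beta)$ has the law of $(M,w,\beta)$.

**Condition 3.** We have $\max_j|G_{jj}-1|\to0$. With probability tending to one, all principal submatrices of $G$ of order $m=\lfloor n/\log^2p\rfloor$ have eigenvalues in a fixed interval $[1/\kappa,\kappa]$.

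**Condition 4.** We have $n\le p$, $\log k/\log p\to\alpha\in[0,1)$ and $k\log^7p=o(n)$. For each fixed $A$, the number of $j\in S$ with $|\beta_j|\le A\lambda^*$ is $o(k)$.

**Theorem 3.** *Under Conditions 1–4, $\hat\lambda\le(1+o_P(1))\lambda^*$. If in addition $\tau/\sigma$ is bounded away from zero with probability tending to one, then $\hat\lambda/\lambda^*\xrightarrow{P}1$.*

This result does not require the Irrepresentable Condition, which enters only through the final fit.

**Theorem 4.** *Assume Conditions 1–4 and $\tau^2/\sigma^2\xrightarrow{P}R\in[0,\infty]$. Suppose that $\max_{j\notin S}|G_{jS}G_{SS}^{-1}s|\le1-\gamma$ with probability tending to one, for a fixed $\gamma>0$, and that*
$$\min_{j\in S}|\beta_j|\big/\big(\lambda^*\|G_{SS}^{-1}s\|_\infty\big)\xrightarrow{P}\infty .$$
*Put $\chi=(1-\alpha)(K+R)/(K-1)$.*

*(a) If $R>0$ and $\chi>\max(1,\alpha/\gamma^2)$, then $\hat\beta(\hat\lambda)$ is sign consistent. In particular, this holds for all $\alpha$ and $\gamma$ when $R=\infty$.*

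*(b) If $\chi<1$, the probability that $\hat\beta(\hat\lambda)$ has support $S$ tends to zero.*

When $R>0$ and $\gamma^2\ge\alpha$, the two parts meet at $\alpha=(1+R)/(K+R)$. Taking $q=0$ in (b) gives the benchmark for Theorem 2. For $\alpha>1/K$, cross-validation without the projection fails even when $n\gg k\log^7p$.

The next two examples cover the three versions of PROD. In both, the columns are standardized, $n\le p$ and $\log^7p=o(n)$.

**Example 1 (random generations).** Let the rows of $(X,Z)$ be independent copies of a centered Gaussian vector $(x,z)$, with $\operatorname{cov}(z)$ nonsingular and $q/n\to\xi\in(0,1)$. This includes an independent $Z$, and $Z=XB$ conditionally on an independent $B$. Write $\Sigma=\operatorname{cov}(x)$ and $\Sigma_\perp=\operatorname{cov}(x\mid z)$. Suppose that the principal submatrices of $\Sigma_\perp$ of order $m$ have eigenvalues bounded away from zero and infinity. Then Conditions 2 and 3 hold, and
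$$\tau^2=(1+o_P(1))\{\beta_0'(\Sigma-\Sigma_\perp)\beta_0+\xi\beta_0'\Sigma_\perp\beta_0\}.$$

**Example 2 (least important components).** Let $X=FB'+\Xi$, where $F$ is an $n\times q$ standard Gaussian matrix and $q$ is fixed. The rows of $\Xi$ are independent of $F$ and i.i.d. centered Gaussian, with covariance eigenvalues bounded away from zero and infinity. The rows of $B$ are bounded, and $B'B\succeq cpI$. Let $Z$ consist of the first $q$ principal components of $X$. Then Conditions 2 and 3 hold, and
$$\tau=(1+o_P(1))\|B'\beta_0\|+O_P(\|\beta_0\|/\sqrt n).$$
Thus removing a few components both decorrelates the design and raises the selected penalty.

### 2.5 Minimum Signal Strength

The larger penalty has a cost, since $\lambda^*$ does not vanish as $\sigma\to0$.

**Corollary 5.** *In the setting of Theorem 4(a), let $k\to\infty$ and let $\beta$ have one additional nonzero coordinate outside $S$, of size $o_P(\lambda^*)$. With probability tending to one, the selected set is $S$ and the additional variable is missed.*

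When $R=\infty$, the missed coefficient can be much larger than the usual detection level $\sigma\sqrt{\log p/n}$.

## 3. Discussions

### 3.1 Using Both Parts of the Decomposition

Han, Fang and Tang also propose fitting $P_ZX$ and $(I-P_Z)X$ separately and taking the union of the supports. For an independent Gaussian $Z$, each fit is an instance of Example 1, with $\xi$ and $1-\xi$ interchanged. The union recovers $S$ whenever Theorem 4(a) applies to both fits.

### 3.2 Limitations

The theorems describe what unmodified cross-validation does after PROD. Other tuning rules can also produce a penalty of the required size.

We have not proved that the second term in (3) is necessary, so Theorem 2 is sharp only for $\alpha\ge1/K$. The proofs require Gaussian errors, rotational invariance and fixed $K$, and they do not cover BIC or GIC. Finally, the results are asymptotic and we report no simulations. They establish a mechanism for the published gains, but do not measure its share of those gains at $n=250$.

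## Appendix A. Proofs for Theorems 1–4 and Corollary 5

Constants $c,C>0$ may depend on the fixed parameters. Bounds on random quantities hold with probability tending to one. Since $K$ is fixed, it suffices to prove each bound for one fold, with projections $E$ and $\Pi$.

Put $\pi=(K-1)/K$, $e=w+\varepsilon$ and
$$G_1=M'\Pi M/n_1,\quad g_1=M'\Pi e/n_1,\quad G_0=M'EM/n_0,\quad g_0=M'Ee/n_0 .$$
The estimation error $\delta=\hat\beta_l(\lambda)-\beta$ minimizes
$$\tfrac12\|\delta\|_{G_1}^2-g_1'\delta+\lambda\|\beta+\delta\|_1.\tag{A.1}$$
Up to a term free of $\lambda$, the fold contributes $n_0V(\lambda)$ to CV. Since $M'w=0$,
$$V(\lambda)=\|\delta\|_{G_0}^2-2g_0'\delta=\frac{\|EM\delta\|^2-2\langle EM\delta,\varepsilon\rangle+2\langle\Pi M\delta,w\rangle}{n_0}.\tag{A.2}$$

For the full sample, let $M_j$ denote column $j$, and put $\theta_j=G_{jS}G_{SS}^{-1}s$ and $\zeta_j=M_j'(I-P_{M_S})\varepsilon/n$. By the KKT conditions, sign recovery at $\lambda$ requires
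$$\operatorname{sign}\{\beta_S+G_{SS}^{-1}(M_S'\varepsilon/n-\lambda s)\}=s,\qquad|\lambda\theta_j+\zeta_j|\le\lambda\quad(j\notin S).\tag{A.3}$$
These conditions are sufficient when the inequalities are strict.

Finally, if $\Pi$ is a uniformly random projection of rank $n_1$ and $y$ is fixed, then
$$\Pi y=ty+\sqrt{t(1-t)}\,\|y\|\,y^\perp.\tag{A.4}$$
Here $t$ is a beta variable with mean $\pi$ and variance $O(1/n)$, and $y^\perp$ is an independent uniform unit vector orthogonal to $y$.

### Proof of Theorem 1

Let the columns of $U$ be an orthonormal basis of the range of $Q$. Then
$$\|Y-Mb\|^2=\|U'Y-U'Xb\|^2+\|P_ZY\|^2 .$$
Given $Z$, the pair $(U'X,U'Y)$ is a sample of size $n-q$ from (1). This proves (a), and (b) follows from the law of large numbers.

For (c), the columns of $M$ span the range of $Q$, which contains $QY$. Hence the training residual tends to zero as $\lambda\downarrow0$. The full residual lies in the range of $Q$. Since $n-q\le n_1$, the map $\Pi$ is almost surely injective on that range, so the full residual also tends to zero. ∎

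### Proof of Theorem 2(a)

Scale the model so that $\|\beta_0\|=1$; then $\sigma\to0$. Put $N=n-q$ and relabel $\lambda$ as $n\lambda/N$. This replaces the divisors $n,n_0,n_1$ in (A.1)–(A.3) by $N,N/K,\pi N$. Define
$$\mu=\frac{n_1}{2kL}\ge1+\epsilon,\qquad\lambda_1^2=\frac{\xi}{k(\mu-1)} .$$
The assumptions give $\lambda_1\asymp\sqrt{\log p/n}\asymp\lambda^*$ and $\lambda_1\le\frac14\min_S|\beta_j|$. Passing to a subsequence, we may assume that $\mu$ converges or tends to infinity.

Choose $U$ so that $\Gamma=U'\Pi U$ is diagonal. Put $W=U'X$ and $a=U'\Pi e$. The matrix $W$ is standard Gaussian and independent of $(Z,e)$, and
$$G_1=W'\Gamma W/(\pi N),\qquad g_1=W'a/(\pi N),\qquad G_0=KW'(I-\Gamma)W/N .$$
The spectrum of $\Gamma$ has the same law if $Q$ is fixed and $\Pi$ is uniform. Applying (A.4) to a basis of the range of $Q$ gives
$$\operatorname{tr}\Gamma=N\{\pi+O_P(n^{-1/2})\},\qquad\operatorname{tr}\Gamma^2=N\{\pi(1-\xi/K)+o_P(1)\}.$$
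Given $Z$, we have $U'\Pi w\sim N(0,\Gamma-\Gamma^2)$. Hence $\|a\|^2/N\to\pi\xi/K$.

*Step 1: large penalties.* Let $r(\lambda)=\sum_j\min(\beta_j^2,\lambda^2)$. We show that, uniformly over grid points $\lambda\ge\frac34\lambda_1$,
$$V(\lambda)=(1+o_P(1))\,r(\lambda).\tag{A.5}$$

Let $\bar\delta_j=-\operatorname{sign}(\beta_j)\min(|\beta_j|,\lambda)$. Put $\bar z=a-\Gamma W\bar\delta$ and $\bar g=W'\bar z/(\pi N)$. For $i=1,2$, both $\|W_S'\Gamma^iW_S-(\operatorname{tr}\Gamma^i)I\|$ and $\|W_S'\Gamma^{i-1}a\|$ are $O_P(\sqrt{kN})$. Since $\|\bar\delta\|\le1$, uniformly in $\lambda$,
$$\|\bar g_S+\bar\delta_S\|=O_P(\sqrt{k/N}),\qquad\|\bar z\|^2=\frac{\pi N}K\{\xi+(K-\xi)r(\lambda)+o_P(1)\}.$$

Given $\bar z$, the coordinates $\bar g_j$ for $j\notin S$ are independent centered normals of variance $v^2=\|\bar z\|^2/(\pi N)^2$. Using $r(\lambda)\le k\lambda^2$, $\lambda\ge\frac34\lambda_1$ and $K\ge2$,
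$$\frac{2Lv^2}{\lambda^2}\le\frac{1+\frac89(\mu-1)}{\mu(1-\xi)}+o_P(1)\le\frac{1-\epsilon/18}{1-\epsilon/20}+o_P(1).$$
The last fraction is less than one. Chernoff's bound and a union bound over $\Lambda$ therefore show that, for a small $c>0$, at most $kp^{-c}$ of these coordinates exceed $(1-c)\lambda$ in absolute value. All of them are bounded by $C\lambda_1$.

Put $\Delta=\delta-\bar\delta$ and $\epsilon_n=\log^{-1/4}p$. Compare (A.1) at $\delta$ and $\bar\delta$, using $-\bar\delta_j\in\lambda\,\partial|\beta_j+\bar\delta_j|$ for $j\in S$. This gives
$$\tfrac12\|\Delta\|_{G_1}^2+c\lambda\|\Delta_{S^c}\|_1\le\epsilon_n\sqrt k\lambda_1\|\Delta\|.\tag{A.6}$$
In particular, $\|\Delta_{S^c}\|_1\le C\epsilon_n\sqrt k\|\Delta\|$.

We have $k+\epsilon_nk\log p=o(N)$. By Bernstein's inequality and a net argument, $G_0$ and $G_1$ are within $o(1)$ of the identity on every set $S\cup J$ with $|J|\le\epsilon_nk$. Splitting $\Delta_{S^c}$ into decreasing blocks of size $\lfloor\epsilon_nk\rfloor$ gives $\|\Delta\|_{G_i}=(1+o(1))\|\Delta\|$. Then (A.6) yields
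$$\|\Delta\|=o(\sqrt k\lambda_1),\qquad\|\Delta_{S^c}\|_1=o(k\lambda_1).$$
Also $\|g_0\|_\infty\le C\lambda_1$, $\|g_{0,S}\|=o_P(\sqrt k\lambda_1)$ and $r(\lambda)\ge\frac9{16}k\lambda_1^2$. Substitution in (A.2) proves (A.5).

Thus some grid point has $V=(\frac9{16}+o_P(1))k\lambda_1^2$ in every fold. Since $r(\lambda)\ge k\lambda_1^2$ for $\lambda\ge\lambda_1$, we obtain $\hat\lambda\le\lambda_1$.

*Step 2: small penalties interpolate the removed signal.* Let $\lambda\le\eta\lambda_1$, where $\eta>0$ is a small constant. The constants below do not depend on $\eta$.

The range of $Q$ is distributed as that of an $n\times N$ standard Gaussian matrix $\Omega$, and $\Pi Q\Pi\succeq\Pi\Omega\Omega'\Pi/\|\Omega\|^2$. As $N-n_1\ge cn$, the standard bounds on Gaussian singular values show that $\Gamma$ has exactly $n_1$ nonzero entries, all at least $c$. Let $\Gamma_1$ and $W_1$ be the corresponding block and rows. The vector $a$ vanishes outside these rows.

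We use the Gaussian quotient property (cf. Wojtaszczyk, 2010) with its sharp constant:
$$\min_{\|z\|=1}\|W_{1,S^c}'z\|_\infty\ge(1-o_P(1))\sqrt{2\log(p/n)}.\tag{A.7}$$
To prove it, let $|\cdot|_*$ be the average of the $n$ largest absolute coordinates. This norm is at most $n^{-1/2}$ times the Euclidean norm. Gordon's (1985) inequality gives
$$\mathbb E\min_{\|z\|=1}|W_{1,S^c}'z|_*\ge\mathbb E|g|_*-\sqrt{n_1/n},\qquad g\sim N(0,I_{p-k}).$$
Since $\mathbb E|g|_*\sim\sqrt{2\log(p/n)}$, Gaussian concentration proves (A.7). By duality, every $y\in\mathbb R^{n_1}$ equals $W_{1,S^c}b$ for some $b$ with $\|b\|_1\le(1+o_P(1))\|y\|/\sqrt{2\log(p/n)}$.

The KKT conditions for (A.1) give $\|W_1'(a-\Gamma_1W_1\delta)\|_\infty\le\pi N\lambda$. Put $u=\Gamma_1^{-1}a$. By (A.7) and $\Gamma_1\succeq cI$,
$$\|W_1\delta-u\|+\|\Pi(M\delta-e)\|\le C\eta\sqrt n.\tag{A.8}$$
Since $\|\Pi w\|^2/n_1\to\xi$ and $\|\varepsilon\|^2=o_P(n)$, we have $\langle\Pi M\delta,w\rangle\ge n_1\xi/2$ for small $\eta$.

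The other $N-n_1$ rows of $W$ are independent of $\delta$. Hence $\|EM\delta\|^2\ge(1-o(1))(N-n_1)\|\delta\|^2$ throughout the grid. Moreover, $K(N-n_1)/N\to(1-K\xi)/(1-\xi)\ge0.9$. Bounding the noise term in (A.2) by $0.01\|EM\delta\|^2+100\|\varepsilon\|^2$ gives
$$V(\lambda)\ge0.85\|\delta\|^2+\xi/2.\tag{A.9}$$
If $\mu\to\infty$, then $k\lambda_1^2\to0$, and (A.9) excludes these penalties.

*Step 3: interpolation shrinks the true coefficients.* Now suppose that $\mu$ is bounded, so that $\log(p/n)\sim L$. Put
$$x_1=0.9\sqrt k\lambda_1,\quad x_2=0.95\sqrt k\lambda_1,\quad\omega^2=\|u\|^2/n_1,\quad\phi(x)=-x+\sqrt{\mu(\omega^2+x^2)}.$$
We claim that $\|\delta\|>x_1$.

We have $\omega\le C$ and
$$\omega^2\ge a'\Gamma_1^{-1}a/n_1=\|\Pi e\|^2/n_1=(\mu-1)k\lambda_1^2+o_P(1).$$
It follows that $\phi'\le-c$ on $[0,x_2]$. Let $y_x=u+xW_{1,S}s/\sqrt k$, which has squared norm $n_1(\omega^2+x^2)+o_P(n)$.

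A Lasso solution has the least $\ell_1$ norm among vectors with the same training fit. Take a competitor equal to $\beta_S-x_2s/\sqrt k$ on $S$. By (A.8), the remaining fit is within $C\eta\sqrt n$ of $y_{x_2}$. Representing it on $S^c$ by the dual form of (A.7) gives
$$\|\beta+\delta\|_1-\|\beta\|_1\le\sqrt k\{\phi(x_2)+C\eta+o_P(1)\}.\tag{A.10}$$

Suppose that $\|\delta\|\le x_1$, and put $x=-s'\delta_S/\sqrt k\le x_1$. The unit vector $y=y_{x_1}/\|y_{x_1}\|$ is independent of $W_{1,S^c}$. Thus $g=W_{1,S^c}'y$ is standard Gaussian, and $\sum_j(|g_j|-\sqrt{2L})_+^2=O_P(k)=o_P(n)$. Together with (A.8), this gives
$$\sqrt{2L}\,\|\delta_{S^c}\|_1+o_P(\sqrt n)\ \ge\ y'W_{1,S^c}\delta_{S^c}\ \ge\ \sqrt{n_1}\,\frac{\omega^2+x_1x}{\sqrt{\omega^2+x_1^2}}-C\eta\sqrt n-o_P(\sqrt n).$$
Also $\|\beta_S+\delta_S\|_1\ge\|\beta\|_1-\sqrt kx$. Therefore
$$\|\beta+\delta\|_1-\|\beta\|_1\ge\sqrt k\{\phi(x_1)+\phi'(x_1)(x-x_1)-C\eta-o_P(1)\}.$$
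The tangent term is nonnegative, and $\phi(x_1)-\phi(x_2)\ge c$. For small $\eta$ this contradicts (A.10), which proves the claim.

Since $0.85\times0.81>9/16$, the bound (A.9) again excludes $\lambda\le\eta\lambda_1$. In both cases, $\eta\lambda_1\le\hat\lambda\le\lambda_1$.

*Step 4: the final fit.* We verify (A.3) throughout this interval. Both noise terms are $O_P(\sigma\sqrt{\log p/n})=o_P(\lambda_1)$ in maximum norm. Given $W_S$, the $\theta_j$ are independent centered normals of variance $(1+o_P(1))k/N$. Since $(1-\xi)(1+\epsilon)>1$, we have $\max_{j\notin S}|\theta_j|\le1-c$.

Next, $\|G_{SS}^{-1}-I\|\le(2+o_P(1))\sqrt{k/N}$. The part of $G_{SS}^{-1}s$ orthogonal to $s$ has a uniform direction, so
$$\|G_{SS}^{-1}s\|_\infty\le1+2\sqrt{2k\log k/N}+o_P(1)\le3+o_P(1).$$
As $\lambda_1\le\frac14\min_S|\beta_j|$, (A.3) holds with strict inequalities. ∎

### Proof of Theorem 2(b)

This is Wainwright's argument, made uniform in $\lambda$. If $N<k$, the Lasso almost surely has at most $N$ nonzero coordinates (Tibshirani, 2013).

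Otherwise, condition on $(Z,W_S,\varepsilon)$. The variables $\theta_j$ and $\zeta_j$ for $j\notin S$ are independent centered normals. The variance of $\theta_j$ is $s'(W_S'W_S)^{-1}s$, which is distributed as $k/\chi^2_{N-k+1}$ and so is at least $(1-o_P(1))k/N$. Hence the number of $j$ with $|\theta_j|>1$ diverges. With probability tending to one, one of them also has $\theta_j\zeta_j\ge0$. This index violates (A.3) for every $\lambda$. ∎

### Proof of Theorem 3

Rotate the data by an independent uniform orthogonal matrix. By Condition 2 this preserves their law, and it leaves the full-sample path unchanged. After conditioning and passing to subsequences, we may therefore treat $(M,w,\beta)$ as deterministic and $\Pi$ as a uniform projection independent of $\varepsilon$.

**Lemma 6.** *For fixed $\epsilon\in(0,1)$, the following hold with probability tending to one.*

*(i) Each $H\in\{G,G_0,G_1\}$ satisfies $\|b\|_H=(1+o(1))\|b\|_G$ for $m$-sparse $b$. For all $b$ and $|J|\le m$,*
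$$c\|b\|-\frac{C\|b\|_1}{\sqrt m}\le\|b\|_H\le C\|b\|+\frac{C\|b\|_1}{\sqrt m},\qquad\|(Hb)_J\|\le C\|b\|_H .$$

*(ii) We have $\|g_0\|_\infty+\|g_1\|_\infty\le C\lambda^*$. For a deterministic set $J$ of size $O(k)$, $\|g_{0,J}\|+\|g_{1,J}\|=o(\sqrt k\lambda^*)$.*

*(iii) In absolute value, $o(k)$ coordinates of $g_1$ exceed $(1+\epsilon)\lambda^*$, and at least $kp^c$ exceed $(1-\epsilon)\lambda^*$.*

**Proof of Lemma 6.** The sparse statement in (i) follows from concentration of random projections and a net argument, since $m\log p=o(n)$. The two-sided bound follows by splitting $b$ into decreasing blocks of size $m$. The last bound is Cauchy–Schwarz.

Apply (A.4) to $e$. Represent $e^\perp$ as the normalized projection of a standard Gaussian vector $g$ independent of $e$. Since $M'e=M'\varepsilon$,
$$g_1=(1+o_P(1))\frac{M'\varepsilon}n+(1+o_P(1))\sqrt{\frac{\sigma^2+\tau^2}{K-1}}\,\frac{M'g}n,$$
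where the $o_P(1)$ terms are scalars. Thus, up to $o_P(\lambda^*)$ in maximum norm, $g_1$ is $N(0,\lambda^{*2}G/(2L))$. Also $g_0=KM'\varepsilon/n-(K-1)g_1$. Gaussian tails and Markov's inequality give (ii) and the first part of (iii).

For small $\eta>0$, part (i) shows that each column has correlation above $\eta$ in absolute value with only $O(\eta^{-2})$ others. We can therefore select $cp$ columns with pairwise correlations at most $\eta$ in absolute value. Split them into $\lceil kp^\eta\rceil$ nearly equal groups. By Slepian's inequality, the largest standardized coordinate in any one group is at least
$$(1-o_P(1))\sqrt{2(1-\eta)(1-\alpha-\eta)\log p}.$$
By Markov's inequality, this holds in at least half of the groups. Taking $\eta$ small completes (iii). ∎

*Step 1: $(1+\epsilon)\lambda^*\le\lambda\le A\lambda^*$, with $A$ fixed.* Let $h$ minimize
$$\tfrac12\|h\|_G^2+s'h_S+\|h_{S^c}\|_1 .$$
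Wherever this objective is nonpositive, $\|h\|_1\le2\sqrt k\|h\|$. By Lemma 6(i), a minimizer exists and $\|h\|\le C\sqrt k$.

The vector $\vartheta=-Gh$ satisfies $\vartheta_S=s$ and $\vartheta_j\in\partial|h_j|$ for $j\notin S$. Lemma 6(i) gives $d:=\|h\|_G^2\asymp k$. It also shows that $J=\{j:|\vartheta_j|>\epsilon/4\}$ has size $O(k)$. This set contains $S$ and the support of $h$.

Put $b=\beta+\lambda h$ and $\Delta=\delta-\lambda h$. Comparing (A.1) at $\delta$ and $\lambda h$ gives
$$\tfrac12\|\Delta\|_{G_1}^2+\lambda\sum_j\big(|b_j+\Delta_j|-|b_j|-\vartheta_j\Delta_j\big)\le\{g_1-\lambda(G_1-G)h\}'\Delta .$$
By polarization and concentration, $\|(G_1-G)h\|_\infty=O_P(\sqrt{k\log p/n})=o_P(1)$.

A summand can be negative only if $j\in S$ and $|\beta_j|\le A\lambda^*|h_j|$. Condition 4 and $\|h\|^2\le Ck$ leave only $o(k)$ such indices, and each such summand is at least $-2|\Delta_j|$. Outside $J$, each summand is at least $(1-\epsilon/4)|\Delta_j|$. Let $T$ consist of $J$ and the $o(k)$ indices with $|g_{1j}|>(1+\epsilon/4)\lambda^*$. Lemma 6(ii) gives
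$$\tfrac12\|\Delta\|_{G_1}^2+\tfrac\epsilon8\lambda^*\|\Delta_{T^c}\|_1\le o_P(\sqrt k\lambda^*)\|\Delta\| .$$
Hence $\|\Delta\|_1\le C\sqrt k\|\Delta\|$, and then $\|\Delta\|=o_P(\sqrt k\lambda^*)$. By (A.2), uniformly in this range,
$$V(\lambda)=(1+o_P(1))\,d\lambda^2.\tag{A.11}$$

*Step 2: $\lambda>A\lambda^*$.* For large $A$ we have $\lambda\ge2\|g_1\|_\infty$, so $\|\delta\|_1\le4\sqrt k\|\delta\|$. At least $k/2$ indices have $|\beta_j|>A\lambda^*$. For each of them, either $\delta_j=-\beta_j$ or the KKT conditions give $|(G_1\delta)_j|\ge\lambda/2$. Lemma 6(i) then gives $\|\delta\|\ge cA\sqrt k\lambda^*$. Consequently, for large $A$,
$$V(\lambda)\ge c\|\delta\|^2-C\sqrt k\lambda^*\|\delta\|\ge c'A^2k\lambda^{*2},$$
with $c'$ independent of $A$.

Comparison with a grid point asymptotic to $(1+2\epsilon)\lambda^*$ now gives $\hat\lambda\le(1+3\epsilon)\lambda^*$. This proves the first assertion.

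*Step 3: $\lambda\le(1-\epsilon)\lambda^*$.* Assume $\tau\ge c\sigma$, so that $\lambda^*\asymp\tau\sqrt{\log p/n}$. We show that $V(\lambda)/(k\lambda^{*2})\to\infty$ uniformly over these grid points. The idea is to rotate the training sample so that $w$ affects a single observation.

Put $u=w/\|w\|$, $t=\|\Pi u\|^2$, $u_1=\Pi u/\sqrt t$ and $\Pi^\circ=\Pi-u_1u_1'$. Then $\Pi^\circ$ is a uniform projection of rank $n_1-1$ within $u^\perp$, a space that contains the columns of $M$. Hence Lemma 6(i) also holds for $G^\circ=M'\Pi^\circ M/n_1$.

Write $u_1=\sqrt t\,u+\sqrt{1-t}\,y$. Given $(\Pi^\circ,\varepsilon)$, the vector $y$ is uniform on the unit sphere of the $n_0$-dimensional space $\mathcal H$ orthogonal to $u$ and to the range of $\Pi^\circ$. Define
$$x=M'u_1=\sqrt{1-t}\,M'y,\qquad e_1=u_1'e\asymp\tau\sqrt n,\qquad f=x'\delta .$$
The training objective is
$$\tfrac12\|\Pi^\circ(\varepsilon-M\delta)\|^2+\tfrac12(e_1-x'\delta)^2+n_1\lambda\|\beta+\delta\|_1.\tag{A.12}$$

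Given $\Pi$, the validation noise $E\varepsilon$ is independent of $\delta$. A union bound over $\Lambda$ in (A.2) gives
$$n_0V(\lambda)\ge-C\sigma^2\log p+2\sqrt{tn}\,\tau f .$$
With $\nu_*=\lceil k\log^3p\rceil=o(m)$, it therefore suffices to prove
$$f\ge c\tau\nu_*/\sqrt n.\tag{A.13}$$
This is immediate if $f>e_1/2$, so assume $f\le e_1/2$.

Let $\delta^\circ$ minimize (A.12) without its middle term. Put $f^\circ=x'\delta^\circ$, and let $\nu^\circ$ be the support size of $\beta+\delta^\circ$. The two KKT systems and monotonicity of the subdifferential give
$$(f-f^\circ)(e_1-f)\ge\|\Pi^\circ M(\delta-\delta^\circ)\|^2.\tag{A.14}$$

We first bound $f^\circ$. Conditional uniformity of $y$ gives $|f^\circ|\le C\sqrt{\log p}\,\|\delta^\circ\|_G$ throughout the grid. The KKT conditions give $\|G^\circ\delta^\circ\|_\infty\le C\lambda^*$. If $\nu^\circ\le m/2$, then $\|\delta^\circ\|_G\le C\lambda^*\sqrt{\nu^\circ+k}$, and so
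$$|f^\circ|\le C\tau\log p\sqrt{(\nu^\circ+k)/n}.\tag{A.15}$$

For arbitrary $\nu^\circ$, comparison with $\delta=0$ gives
$$\tfrac14\|\delta^\circ\|_{G^\circ}^2+\lambda\|\delta^\circ\|_1\le C\sigma^2+2\lambda\sqrt k\|\delta^\circ\|.$$
By Lemma 6(i) and $k=o(m)$, the left side is at most $C(\sigma^2+k\lambda^2)$. Thus $\|\delta^\circ\|_G\le C\{\sigma+\sqrt k\lambda+\sigma^2/(\lambda\sqrt m)\}$. The lower bound on $\Lambda$ now yields
$$|f^\circ|\le C\tau\sqrt n\,\log^{-5/2}p=o(\tau m/\sqrt n).\tag{A.16}$$

*Case 1: $\nu^\circ\ge\nu_*$.* Put $\nu=\min(\nu^\circ,\lfloor m/2\rfloor)$. Let $J$ be the first $\nu$ active indices of $\beta+\delta^\circ$, with signs $s_j^\circ$.

Each column $M_j$ has a projection of length at least $c\sqrt n$ on $\mathcal H$. The function $y\mapsto\sum_{j\in J}(s_j^\circ M_j'y)_+$ therefore has conditional mean at least $c\nu$, and its Lipschitz constant is at most $\sqrt{\kappa n\nu}$. By spherical concentration, $\sum_J(s_j^\circ x_j)_+^2\ge c\nu$ except with probability $Ce^{-c\nu}$. This is small enough for a union bound over $\Lambda$.

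For $j\in J$, the KKT constraint is tight at $\delta^\circ$ and is satisfied at $\delta$. Subtracting gives
$$s_j^\circ M_j'\Pi^\circ M(\delta-\delta^\circ)\ge s_j^\circ x_j(e_1-f).$$
Hence $\kappa n\|\Pi^\circ M(\delta-\delta^\circ)\|^2\ge c\nu(e_1-f)^2$. By (A.14), $f-f^\circ\ge c\tau\nu/\sqrt n$. Either (A.15) or (A.16) shows that $f^\circ$ is negligible on this scale, which proves (A.13).

*Case 2: $\nu^\circ<\nu_*$.* Here $\|\Pi M\delta^\circ\|\le C\lambda^*\sqrt{n\nu_*}$. We use a noise-barrier argument in the sense of Bellec (2018).

For any fixed $A$, Lemma 6(iii) supplies $\lceil A\nu_*\rceil\le m$ indices with $|g_{1j}|\ge(1-\epsilon/2)\lambda^*$. At these indices, the KKT conditions give $|(G_1\delta)_j|\ge\epsilon\lambda^*/2$. Thus $\|\Pi M\delta\|\ge c\lambda^*\sqrt{An\nu_*}$. Take $A$ large and add $(f-f^\circ)^2$ to both sides of (A.14):
$$(f-f^\circ)(e_1-f^\circ)\ge\|\Pi M(\delta-\delta^\circ)\|^2\ge n\nu_*\lambda^{*2}.$$
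By (A.15), $e_1-f^\circ\asymp\tau\sqrt n$. It follows that $f-f^\circ\ge c\tau\nu_*\log p/\sqrt n$, and $f^\circ$ is again negligible.

This proves (A.13) in both cases. Comparison with (A.11) gives $\hat\lambda>(1-\epsilon)\lambda^*$. ∎

### Proof of Theorem 4 and Corollary 5

The signal assumption implies the first part of (A.3) for all $\lambda\le2\lambda^*$. Fix a small $\eta>0$. Lemma 6(i), applied to $G_{SS}^{-1}s$, shows that $J=\{j\notin S:|\theta_j|>\eta\}$ has size $O(k)$. Put $\lambda_u=\sigma\sqrt{2\log p/n}$, so that $\lambda^{*2}/\lambda_u^2\to\chi$.

For (a), Gaussian tails give
$$\max_{j\in J}|\zeta_j|\le(\sqrt\alpha+o_P(1))\lambda_u,\qquad\max_{j\notin S}|\zeta_j|\le(1+o_P(1))\lambda_u .$$
By Theorem 3, the first bound is below $\gamma\hat\lambda$. For small $\eta$, the second is below $(1-\eta)\hat\lambda$. Hence (A.3) holds strictly.

For (b), suppose the selected support is $S$. The fit is then the Lasso restricted to $S$, whose signs are $s$. Thus (A.3) requires $|\zeta_j|\le(1+\eta)\hat\lambda$ outside $S\cup J$.

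For $|T|\le m$ we have $\sum_{j\in T}\|P_{M_S}M_j\|^2\le\kappa nk$. Hence only $O(k)$ columns have $\|P_{M_S}M_j\|^2>\eta n$. Remove these, together with $S\cup J$, from the nearly orthogonal family in the proof of Lemma 6. At least $cp$ columns remain. Their variables $\zeta_j$ have variances at least $(1-2\eta)\sigma^2/n$ and covariances at most $3\eta\sigma^2/n$. Slepian's inequality gives $\max|\zeta_j|\ge(1-C\eta)\lambda_u$ over this family. For small $\eta$, this contradicts $\hat\lambda\le(\sqrt\chi+o_P(1))\lambda_u$.

For Corollary 5, Condition 4 permits the additional coordinate, so Theorem 3 still applies. Treat its contribution to $Y$ as noise in (A.3). By Condition 3, it changes each noise term by $o_P(\lambda^*)$, and the strict inequalities in (a) persist. ∎

## Appendix B. Proofs for Examples 1 and 2

In both examples, a left rotation preserves the law of the data and rotates the range of $Z$ with them. This gives Condition 2.

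**Proof of Example 1.** Write $X=ZA+X_\perp$, where $X_\perp$ is independent of $Z$ and has rows $N(0,\Sigma_\perp)$. Then $X'QX=X_\perp'QX_\perp$ is Wishart with $n-q$ degrees of freedom. Since $m\log p=o(n)$, its principal submatrices of order $m$ concentrate uniformly. This gives Condition 3 after standardization.

Next, $w=ZA\beta_0+P_ZX_\perp\beta_0$. The squared norms of the two terms are distributed as $\beta_0'(\Sigma-\Sigma_\perp)\beta_0\,\chi_n^2$ and $\beta_0'\Sigma_\perp\beta_0\,\chi_q^2$. Their inner product is conditionally centered Gaussian and of smaller order. ∎

**Proof of Example 2.** The Eckart–Young theorem gives $\|QX\|\le\|\Xi\|\le C\sqrt p$. Hence $\|QFB'\|\le C\sqrt p$, and so $\|QF\|\le C$. Since $F'F/n\to I$ and both projections have rank $q$, we get $\|P_Z-P_F\|\le C/\sqrt n$.

Every column of $QX-\Xi=QFB'-P_Z\Xi$ therefore has norm at most $C\sqrt{\log p}$. On $m$-sparse unit vectors, this matrix has norm at most $C\sqrt{m\log p}=o(\sqrt n)$. Condition 3 follows from the corresponding property of $\Xi$.

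Finally, $w=P_ZFB'\beta_0+P_Z\Xi\beta_0$. The first term has norm $(1+o_P(1))\sqrt n\,\|B'\beta_0\|$, and the second has norm $O_P(\|\beta_0\|)$. ∎
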